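# How Many Rounds Does It Take to Beat SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the noise is low, a linear SVM can be learned by inspecting far fewer features than its training set contains. We determine how much adaptivity this takes. Suppose features are requested in $r$ batches, and the goal is hinge loss $\delta$ against a predictor of norm $B$ in dimension $d$. For $r\lesssim B^{2/3}$, the optimal runtime is, up to logarithmic factors, $B^2d+B^4/\delta+B^2d/(r^2\delta)$. The last term is the runtime of SGD divided by $r^2$. At about $B^{2/3}$ rounds, it abruptly disappears.

## 1 Introduction

Suppose some predictor of norm $B$ has very small hinge loss. Stochastic gradient descent (SGD) then reaches error $\delta$ by reading about $B^2/\delta$ examples, or $B^2d/\delta$ features. Hazan, Koren and Srebro [10], building on [6], showed that most of these features need never be read: their SIMBA algorithm runs in time $\tilde O(B^2d+B^4/\delta)$.

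This comparison leaves out one resource. SGD can order all its features in advance, whereas SIMBA places about $B^2$ orders, each depending on the previous answers. The difference matters in the settings that motivate counting features, such as laboratory measurements and remote storage, where requests are served in batches. How much of the advantage over SGD survives with only $r$ batches?

We answer this up to logarithmic factors. The optimal number of feature accesses, and the optimal runtime, are

$$
B^2d+\frac{B^4}{\delta}+
\begin{cases}
\dfrac{B^2d}{r^2\delta}, & r\lesssim B^{2/3},\\[2mm]
0,& r\gtrsim B^{2/3}\log(B/\delta).
\end{cases}
\tag{1}
$$

Thus $r$ rounds buy a factor of $r^2$ over SGD, and no more, until a threshold. Just below the threshold the last term is $B^{2/3}d/\delta$, which can exceed the other two by an arbitrarily large factor. Just above it, SIMBA's runtime is attained. The threshold comes from insisting on a *linear* predictor: a majority vote can be learned in SIMBA's runtime with $O(\log(1/\delta))$ rounds.

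The exponent $2/3$ is familiar from other models. It governs minimizing the maximum of many losses [3, 1] and finding a separator by deterministic matrix-vector products [12]. Karmarkar, O'Carroll and Sidford [11] recently found separators in parallel depth $\tilde O(B^{2/3})$. These algorithms read all the data, as does optimal minibatch SGD [17]. The corresponding lower bounds do not transfer to our model, where reading all the data takes one round. Work on feature accesses [4, 6, 10, 14], on the other hand, does not restrict adaptivity. To our knowledge, no trade-off between rounds and feature accesses was known for SVMs. Our main contribution is the $r^2$ law in (1), in both directions.

## 2 The SVM Learning Problem in Rounds

Examples $(x,y)$ are drawn from an unknown distribution with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. Write

$$
R_{\rm hinge}(w)=\mathbb E[1-y\langle w,x\rangle]_+,\qquad
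R_{\rm err}(w)=\Pr(y\langle w,x\rangle\le0),\qquad
R^*=\min_{\|w\|\le B}R_{\rm hinge}(w).
$$

Since $R_{\rm err}\le R_{\rm hinge}$, our upper bounds also hold for the classification error.

**Definition 2.1.** An *$r$-round learner* is given an unlimited sequence of independent examples, whose labels are free. In each of at most $r$ rounds, it submits a set of (example, coordinate) pairs and receives those entries. Each pair counts as one *feature access*.

We work in the low-noise regime, where $R^*$ is at most a small constant times the target loss $\delta$. Up to that constant, this is the regime emphasized in [10]. Our lower bounds hold even for *realizable* distributions, meaning $R^*=0$, and allow unlimited computation and outputs of any norm.

Throughout, $B\ge2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides powers of $\log(Bd/\delta)$. In the upper bounds we replace $x$ by $yx$ and write $\ell(z,x)=[1-\langle z,x\rangle]_+$.

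## 3 Overview: Filtering, Width, and Our Approach

**The filtering framework**

The loss of a predictor on an example can be estimated from $\tilde O(B^2)$ features by $\ell_2$-sampling [6]. One can therefore screen $B^2/\delta$ examples and read only those on which earlier predictors did badly. This is boosting by filtering [8], and we use the capped exponential weights of [7]. Recomputing the weights costs new rounds, so we want to do it rarely.

**The width reduction framework**

The number of weight updates is proportional to the *width* [15], here the largest loss of one predictor on one example. The width can be of order $B$. Width reduction, as in [5], treats unusually large losses as opportunities for progress. If $\langle z,x\rangle\le-W$ and $x$ is not noisy, the step $z\leftarrow z+Wx$ reduces the squared distance to a good predictor by $W^2$. Only about $B^2/W^2$ such steps are possible.

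Spending a round on each gives about $W+B^2/W^2$ rounds, which is smallest at $W=B^{2/3}$. This explains the threshold in (1), but gives nothing below it.

**Our approach**

With fewer rounds, we cannot afford to search for examples with large loss. Instead we read a random sample of *scouts* in advance, and let them supply the long steps.

The same scouts serve for the entire run. Although they influence the iterates, only about $B^2/W^2$ of them ever take a step. A leave-one-out argument, in the style of the classical support vector bound [16], then shows that $B^2/(W^2\delta)$ scouts suffice. Taking $W\approx r$ gives the factor $r^2$. Drawing that many new scouts for every weight update would give only a factor $r$.

Hinge loss depends on the size of large losses as well as their frequency. We therefore give each scout a random threshold $V$ with density $W/v^2$. A step of length $V$ makes progress $V^2$, and averaging this progress over the threshold produces exactly the hinge function that we need to bound.

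## 4 Algorithm and Analysis

The algorithm runs in $T$ epochs and records one iterate $z_t$ in each. Let $\Pi$ be the projection onto the ball of radius $2B$, and put

$$
L_t(x)=\sum_{s\le t}\ell(z_s,x),\qquad q_t(x)=\min\{1,\ \delta e^{L_t(x)/W}\}.
$$

**Algorithm 1** SVM-SCOUT

```
 1: Input: B ≥ 2, 0 < δ ≤ 1/3, and a width 1 ≤ W ≤ B
 2: λ ← ln(B/δ), T ← ⌈10Wλ⌉, m ← B²/(Tδ), N ← ⌈m/W⌉, z ← 0
 3: Draw N examples as scouts; give each an independent
    threshold V ← W/U, with U uniform on (0,1]
 4: for t = 1 to T do
 5:    Draw a Poisson(m) number of fresh examples as candidates
 6:    For each candidate x, get an estimate L of L_{t-1}(x) to
       within W, and keep x with probability min{1, δ exp(L/W)}
 7:    Give each candidate, each scout, and one marker an
       independent uniform time stamp in [0,1]
 8:    for each item, in order of time stamps, do
 9:       kept candidate x:  if ⟨z,x⟩ < 1 then z ← Π(z + x)
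10:       scout (x,V) that has never fired:
             estimate ℓ(z,x) to within 1;
             if the estimate exceeds 3V then fire: z ← Π(z + Vx)
11:       marker:  z_t ← z
12:    end for
13: end for
14: return w = (2/T) Σ_t z_t
```

The estimates in lines 6 and 10 come from the next lemma, which combines $\ell_2$-sampling [6] with multilevel Monte Carlo [9].

**Lemma 4.1.** *Let $f$ be 1-Lipschitz with $|f(0)|\le1$. Let $z_1,\dots,z_t$ have norm at most $2B$, each preprocessed in time $O(d)$. For $\|x\|\le1$ and $\theta,\beta\in(0,1]$, one can estimate $\frac1t\sum_s f(\langle z_s,x\rangle)$ to within $\theta$, with probability $1-\beta$, in one round. The time and the number of accesses are $B^2\theta^{-2}\,\mathrm{polylog}(Bd/\theta\beta)$.*

We analyze the *accurate run*, in which any estimate outside its tolerance is replaced by the exact value. The expected number of estimates is at most $T(m+N)$. So for a suitable $\beta=(\delta/B)^{O(1)}$, the actual and accurate runs agree with probability $0.99$.

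Two quantities control both the loss and the cost:

$$
S(x)=\sum_{t\le T}q_{t-1}(x)\,\ell(z_t,x),\qquad M(x)=\max_{t\le T}\ell(z_t,x).
$$

The candidates keep the first small, and the scouts keep the second small.

**Lemma 4.2.** *Suppose $R^*\le\delta$, and let $x$ be an example independent of the accurate run. Then*

$$
\mathbb E\,S(x)\le17\,T\delta\qquad\text{and}\qquad \mathbb E\,[M(x)-4W]_+\le96\,T\delta .
$$

Complete proofs for this section appear in Appendix A.

**Theorem 4.3 (Main).** *There is an absolute constant $C$ with the following property. Suppose $R^*\le\delta\le1/3$. For every $r\ge1$, Algorithm 1, with a suitable $W$, has an $r$-round implementation that returns $w$ with $\|w\|\le4B$ and $R_{\rm hinge}(w)=O(\delta)$, with probability at least $2/3$. Its runtime, including feature accesses, is*

$$
\tilde O\Big(B^2d+\frac{B^4}{\delta}+\frac{B^2d}{r^2\delta}\Big).
$$

*If $r\ge CB^{2/3}\ln(B/\delta)$, the last term can be omitted.*

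*Proof (sketch).* Once $L_t(x)$ exceeds $W\lambda$, the weight of $x$ is one, so all its later losses are counted in $S(x)$. The loss that crosses this level is at most $M(x)$. Lemma 4.2 therefore bounds the hinge loss of $w$. It also shows that the average weight stays $\tilde O(\delta)$, so only $\tilde O(B^2)$ candidates are read in full.

If the scouts are read in advance, each epoch takes two rounds, and we choose $W\approx r/\lambda$. If a scout is read only when it fires, each firing costs two more rounds, and we choose $W=B^{2/3}$. □

**Predicting by a vote.** A vote is indifferent to how badly its members err, so it has no width problem. Dropping the scouts gives the following counterpart of the few-round boosting protocol of [2].

**Proposition 4.4.** *If $R^*\le\delta\le1/3$, a majority vote of linear predictors with classification error $O(\delta)$ can be learned, with probability at least $2/3$, in $O(\log(1/\delta))$ rounds and time $\tilde O(B^2d+B^4/\delta)$.*

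## 5 Lower Bounds for Learning

We now show that both the factor $r^2$ and the threshold are optimal. The proofs are in Appendices B and C.

**Theorem 5.1.** *Let $d\ge B^2$, $\delta\le1/640$ and $1\le r\le B^{2/3}/300$. Suppose an $r$-round learner makes at most $Q$ accesses and, on every realizable distribution, outputs $w$ with $R_{\rm hinge}(w)\le\delta$ with probability at least $2/3$. Then*

$$
Q=\Omega\big(B^2d/(r^2\delta)\big).
$$

*If only $R_{\rm err}(w)\le\delta$ is required, then $Q=\Omega\big(B^2d/(r^3\delta)\big)$.*

*Proof (sketch).* We combine a chain construction, as in [3, 12], with pointer chasing [13]. A chain consists of $H=64r$ examples, each saying that one signed weight is at least the previous one minus a constant. A *live* chain starts at height of order $H$, so a good predictor must get the sign of every weight along it right.

A live chain costs $O(H^3)$ in squared norm, so we can afford $k\approx B^2/H^3$ of them. A wrong sign incurs total hinge loss $\Omega(H)$ along its chain. The chains therefore still matter when hidden among $n\approx kH/\delta$ equally likely examples.

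We add decoy chains, which look the same except at their start. Unless the learner makes $\Omega(nd)$ accesses, it can do little better than follow a live chain at one link per round. □

The other two terms of (1) are needed with any number of rounds. This follows from a search argument in the style of [6].

**Proposition 5.2.** *Let $d\ge B^2$ and $\delta\le1/20$. A learner that outputs a classifier of any form with error at most $\delta$, with probability at least $2/3$ on every realizable distribution, needs $\Omega(B^2d+B^4/\delta)$ accesses.*

Rescaling $\delta$ in Theorem 4.3 gives the full trade-off.

**Corollary 5.3.** *There are absolute constants $c,C>0$ such that the following holds for $d\ge B^2$ and $\delta\le c$. Let $Q(r)$ be the least number of accesses with which an $r$-round learner achieves $R_{\rm hinge}(w)\le\delta$, with probability $2/3$, whenever $R^*\le c\delta$. Then*

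$$
Q(r)=
\begin{cases}
\tilde\Theta\big(B^2d+B^4/\delta+B^2d/(r^2\delta)\big),& r\le cB^{2/3},\\
\tilde\Theta\big(B^2d+B^4/\delta\big),& r\ge CB^{2/3}\ln(B/\delta).
\end{cases}
$$

*The same bounds hold for the optimal runtime.*

For example, take $d=B^4$ and $\delta=B^{-2}$, and ignore logarithms. SGD costs $B^8$. With $r$ rounds the optimal cost is $B^8/r^2$, which falls to $B^{20/3}$ at the threshold and then drops to $B^6$. More generally, when $d\ge B^2/\delta$, matching SIMBA's runtime takes $\tilde\Theta(\min\{B^{2/3},\delta^{-1/2}\})$ rounds. SIMBA itself uses $\tilde\Theta(B^2)$.

**Allowing a bias term.** In our hard distributions, $y$ is uniform and independent of $yx$. Adding a bias to $w$ then cannot decrease its hinge loss, by Jensen's inequality, and can at most halve its error. The lower bounds therefore extend to predictors with a bias, with adjusted constants.

## 6 Summary

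Adaptivity has a definite price in sublinear SVM learning: $r$ rounds divide the cost of SGD by $r^2$, and about $B^{2/3}$ rounds are as good as any number. The upper bound rests on reusing one small sample for all width reduction steps.

For the hinge loss at low noise, the trade-off is tight up to logarithmic factors. For the classification error of a linear predictor, the threshold is again $\tilde\Theta(B^{2/3})$, but below it we have only placed the gain between $r^2$ and $r^3$. That exponent remains open, as does the trade-off when $R^*$ is large compared with $\delta$.

## A Proofs of the upper bounds

*Proof of Lemma 4.1.* For $z\ne0$, draw $j$ with probability $z(j)^2/\|z\|^2$. The sample $x(j)\|z\|^2/z(j)$ has mean $\langle z,x\rangle$ and second moment at most $4B^2$. For $z=0$, use the sample $0$.

Draw $s$ uniformly from $[t]$, followed by independent samples for $z_s$. Let $Y_i$ be $f$ applied to the mean of the first $2^i$ samples, and let $Y_{-1}=0$. Then

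$$
\mathbb E\big(Y_i-f(\langle z_s,x\rangle)\big)^2\le4B^22^{-i},
\qquad\text{so}\qquad
\mathbb E(Y_i-Y_{i-1})^2=O(B^22^{-i})\quad(i\ge0).
$$

For each $i=0,\dots,h$, average $2^{h-i}$ independent copies of $Y_i-Y_{i-1}$, and add these averages. This uses $(h+1)2^h$ samples, all chosen without looking at $x$. The sum has mean $\mathbb EY_h$, hence squared bias at most $4B^22^{-h}$, and its variance is $O((h+1)B^22^{-h})$.

For a suitable $2^h=O(B^2\theta^{-2}\log(B/\theta))$, the sum is within $\theta$ with probability $3/4$. Take the median of $O(\log(2/\beta))$ repetitions. □

We use two properties of the accurate run.

- **(P1)** Given the past, a candidate $x$ in epoch $t$ is kept with a probability $\pi_t(x)$ between $q_{t-1}(x)/e$ and $e\,q_{t-1}(x)$.
- **(P2)** A tested scout with $\ell(z,x)>4V$ fires. A scout that fires has $\ell(z,x)>2V$, hence $\langle z,x\rangle\le-V$ and $V\le2B$.

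Both follow from the tolerances in lines 6 and 10, and from $V\ge1$.

**Lemma A.1.** *Suppose $R^*\le\delta$. In the accurate run with either $N$ or $N+1$ scouts,*

$$
\mathbb E\Big[\,2\sum_{\rm kept}\ell(z,x)+\sum_{\rm fired}V^2\Big]\le12B^2,
$$

*where $z$ is the iterate just before $x$ is processed.*

*Proof.* Let $w^*$ attain $R^*$. Write $\ell^*(x)=\ell(w^*,x)$ and $D=\|z-2w^*\|^2$. Initially $D\le4B^2$, and projections do not increase $D$. Note that $\langle w^*,x\rangle\ge1-\ell^*(x)$.

A step in line 9 increases $D$ by at most

$$
2(1-\ell(z,x))-4(1-\ell^*(x))+1\le-2\ell(z,x)+4\ell^*(x).
$$

The last bound also holds for a kept candidate that takes no step, since its loss is zero. By (P2), a firing increases $D$ by at most

$$
-2V^2-4V(1-\ell^*(x))+V^2\le-V^2+4V\ell^*(x).
$$

Each scout fires at most once, and $D\ge0$. The expression inside the expectation is therefore at most

$$
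4B^2+4\sum_{\rm candidates}\ell^*(x)+4\sum_{\rm scouts}V\,\mathbf 1\{V\le2B\}\,\ell^*(x).
$$

The second term has expectation at most $4Tm\delta=4B^2$. The density of $V$ is $W/v^2$ on $[W,\infty)$, so

$$
\mathbb E\,V\mathbf 1\{V\le2B\}=W\ln(2B/W)\le\min\{W\lambda,\,2B\}.
$$

There are at most $m/W+2$ scouts. Hence the third term has expectation at most $4\delta(m\lambda+4B)\le4B^2$. □

*Proof of Lemma 4.2.* We first bound $S$. Condition on everything before epoch $t$, and let $\nu$ be the number of candidates in that epoch. Put

$$
F(k)=\mathbb E[\pi_t(x)\ell(z_t,x)\mid\nu=k].
$$

If $\nu=k$, the iterate met by a given candidate is independent of that candidate's features and coins. It is distributed as the marker's iterate in an epoch with $k-1$ candidates. So the expected total loss of the kept candidates in this epoch is

$$
\sum_{k\ge1}\Pr(\nu=k)\,k\,F(k-1)=m\,\mathbb EF(\nu),
$$

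because $\nu$ is Poisson with mean $m$. Sum over epochs and apply (P1) and Lemma A.1. This gives $\mathbb ES(x)\le6eB^2/m\le17T\delta$.

We next bound $M$. Give $x$ its own threshold $V$, time stamps and estimation coins. Consider the *augmented run*, in which $(x,V)$ is an extra scout and all other randomness is unchanged. It agrees with the original run until the extra scout fires.

Let $z'_t$ be the iterate of the original run at the extra scout's time stamp in epoch $t$. Define the events

$$
A_t=\{\ell(z_t,x)>4V\},\qquad A'_t=\{\ell(z'_t,x)>4V\}.
$$

By (P2), if any $A'_t$ occurs, the extra scout fires in the augmented run.

Condition on $(x,V)$, and let $G_t$ be the event that no $A_s$ or $A'_s$ with $s<t$ occurs. The original trajectory within epoch $t$ depends neither on that epoch's marker stamp nor on the extra scout's stamp. These two stamps are independent and uniform. Thus $\Pr(G_t\cap A_t)=\Pr(G_t\cap A'_t)$, and

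$$
\Pr\Big(\bigcup_tA_t\Big)\le\sum_t\Pr\big(G_t\cap(A_t\cup A'_t)\big)
\le2\sum_t\Pr(G_t\cap A'_t)\le2\Pr\Big(\bigcup_tA'_t\Big).
$$

The last step holds because the events $G_t\cap A'_t$ are disjoint.

Multiply by $V^2$ and average over $(x,V)$. The $N+1$ scouts of the augmented run are exchangeable, so Lemma A.1 gives

$$
\mathbb E\big[V^2\mathbf 1\{M(x)>4V\}\big]
\le2\,\mathbb E\big[V^2\mathbf 1\{\text{the extra scout fires}\}\big]\le\frac{24B^2}{N+1}.
$$

Since $V$ is independent of $M(x)$ and has density $W/v^2$, the left side equals $\frac W4\mathbb E[M(x)-4W]_+$. Finally, $W(N+1)\ge m=B^2/(T\delta)$. □

**Lemma A.2.** *For every $x$,*

$$
\ell(w,x)\le\frac2T\Big(S(x)+[M(x)-4W]_+\Big),\qquad
q_T(x)\le\delta+\frac{30S(x)+[M(x)-4W]_+}{W}.
$$

*Proof.* We suppress $x$. If $L_t$ first exceeds $W\lambda$ at $t=\tau$, then $q_{t-1}=1$ for every $t>\tau$. Whether or not such a $\tau$ exists,

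$$
L_T\le W\lambda+M+S. \tag{2}
$$

Since $W\lambda+4W\le T/2$, we get $L_T-T/2\le S+[M-4W]_+$. Also $\langle z_t,x\rangle\ge1-\ell(z_t,x)$, so $\ell(w,x)\le\frac2T[L_T-T/2]_+$. This proves the first bound.

The second is immediate if $M>5W$. Otherwise, use $e^a-1\le30a$ on $[0,5]$ to get

$$
q_t-q_{t-1}\le q_{t-1}\big(e^{\ell(z_t,x)/W}-1\big)\le30\,q_{t-1}\ell(z_t,x)/W,
$$

and sum over $t$, starting from $q_0=\delta$. □

*Proof of Theorem 4.3.* The norm bound holds by construction. Let $K$ be the number of firings, and let $\bar q=\mathbb E_xq_T(x)$. Lemmas 4.2, A.1 and A.2 give

$$
\mathbb ER_{\rm hinge}(w)\le226\,\delta,\qquad \mathbb E\bar q=O(\lambda\delta),\qquad \mathbb EK\le12B^2/W^2 .
$$

The expected total number of candidates is $B^2/\delta$. With probability at least $0.96$, all four quantities are at most 100 times these bounds.

Given the past, the number of candidates kept in epoch $t$ is Poisson with some mean $\mu_t$. By (P1) and the monotonicity of $q_t$, we have $\mu_t\le em\bar q$. A Poisson variable of mean $\mu$ exceeds $2\mu+a$ with probability at most $e^{-a}$. Take $a=\ln(100T)$. Outside a further event of probability $0.01$, every epoch keeps at most

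$$
\kappa=O(\lambda B^2/T+\lambda)
$$

candidates. Including the agreement of the actual and accurate runs, all these events hold with probability at least $0.94$. We bound the resources on this event. An implementation that is about to exceed these bounds stops and returns $0$.

Screening costs $\tilde O(B^2)$ per candidate, by Lemma 4.1 with $\theta=W/T$. There are at most $TN\le B^2/\delta+T$ scout tests, each also costing $\tilde O(B^2)$. Each kept candidate and each firing costs $O(d)$, including preprocessing the new iterate. The total is

$$
\tilde O\big(B^4/\delta+(T\kappa+K)d\big)=\tilde O(B^4/\delta+B^2d). \tag{3}
$$

It remains to arrange the accesses in rounds. In each epoch, one round screens the candidates and another reads those that are kept.

*Reading scouts on demand.* Take $W=B^{2/3}$. After reading the kept candidates, compute the remaining iterates of the epoch as if no scout will fire. Perform all the corresponding scout tests in one round. If none fires, the epoch is finished. Otherwise, read the first scout that fires in one more round, take its step, and repeat from that point, discarding the later tests. This reproduces the run exactly.

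The number of rounds is at most $3T+2K=O(B^{2/3}\lambda)$. There are $T+K=O(T)$ starts and restarts, each costing $\tilde O(NB^2+\kappa d)$. Thus (3) still holds, which proves the last claim of the theorem.

*Reading scouts in advance.* We may now assume $r<CB^{2/3}\lambda$. If $r\ge30\lambda$, take $W=\min\{r/(30\lambda),B\}$, which is $\Omega(r/\lambda)$. Read all scouts in an initial round, so that line 10 needs no further accesses. The number of rounds is $2T+1\le2r/3+3\le r$, and the additional cost is

$$
O(Nd)=O\Big(\frac{B^2d}{W^2\delta}+d\Big)=\tilde O\Big(\frac{B^2d}{r^2\delta}+d\Big).
$$

If $r<30\lambda$, take $W=1$, draw all the Poisson counts in advance, and read every scout and candidate in one round. This costs $O(B^2d/\delta)=\tilde O(B^2d/(r^2\delta))$. □

*Proof of Proposition 4.4.* Run the algorithm with no scouts, $W=1$ and $\lambda=\ln(1/\delta)$. Replace $\ell$ by $\min\{\ell,1\}$ in the definitions of $L_t$, $S$ and $M$. The proofs of $\mathbb ES\le17T\delta$, of (2), and of the bound on $q_T$ remain valid, and now $M\le1$. Hence (3) holds, with $2T$ rounds.

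If at least half of the $z_t$ misclassify $x$, then $L_T(x)\ge T/2$. By (2), $S(x)\ge T/2-\lambda-1\ge0.3T$. The vote therefore has expected error at most $57\delta$, and Markov's inequality finishes the proof. □

## B A lemma on following hidden paths

Consider layers $0,\dots,H$, each containing $J\ge4$ nodes. Join consecutive layers by independent uniform perfect matchings, forming $J$ disjoint paths. Give the $JH$ edges distinct, uniformly random labels from a set of size $P\ge4JH$. A *probe* $(u,a)$ returns the edge at node $u$ with label $a$, including its endpoints, if there is one.

**Lemma B.1.** *Fix a node in layer 0. If an algorithm makes at most $Q$ probes in $r$ rounds, the expected number of distinct edges returned on that node's path is at most $r+360Q/(JP)$.*

*Proof.* We may assume the algorithm is deterministic. Let $A_u$ be the set of labels probed at $u$ so far, and call $u$ *heavy* if $|A_u|>P/8$. After each round we disclose some additional edges, with their labels. First we disclose all edges at heavy nodes. Then we disclose every matching in which more than half the edges are known. Edges neither returned nor disclosed are *hidden*.

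Condition on the history at the start of a round. The configuration is uniform among those that contain the known labeled edges and give each hidden edge $uv$ a label outside $A_u\cup A_v$. Endpoints of hidden edges are not heavy. So, given the matchings and all other labels, a hidden edge has between $P-P/4-JH\ge P/2$ and $P$ admissible labels. In particular:

**(a)** Given the history and the matchings, a fixed probe returns a hidden edge with probability at most $4/P$.

If our path has a hidden edge, let $u$ be the tail of the first one. The history determines $u$. We claim:

**(b)** Given the history, each node $v$ in a later layer than $u$ lies on our path with probability at most $16/J$.

We prove (b) by switching. The probability of a tuple of matchings is proportional to its number of admissible labelings. Take a tuple in which $v$ is on our path. Exchange the head of $u$'s outgoing edge with the head of another hidden edge in the same matching. There are at least $J/2-1\ge J/4$ choices.

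Each exchange decreases the number of labelings by a factor of at most 4, as one sees by labeling the two affected edges last. Moreover, the new tuple determines the old one, since tracing back from $v$ identifies the other edge. Therefore $\frac J4\cdot\frac14\Pr(v\text{ is on our path})\le1$, which proves (b).

We now count the edges of our path that become known. The first hidden edge of each round contributes at most $r$ in total. Every other hidden edge of the path has both endpoints in layers later than $u$.

The probes of a round, and the nodes they make heavy, are determined by the history. By (a) and (b), probes contribute at most $64Q/(JP)$ further path edges in expectation. At most $8Q/P$ nodes ever become heavy, each with at most two edges. By (b), they contribute at most $256Q/(JP)$.

Finally, over the whole graph, probes and heavy nodes expose at most $4Q/P+16Q/P$ edges in expectation. So the expected number of matchings disclosed in full is at most $40Q/(JP)$. Each contains one edge of our path. Adding the four contributions proves the lemma. □

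## C Proofs of the lower bounds

In both proofs we specify a distribution of vectors $a$, and the example is $(ya,y)$ for an independent uniform label $y$. The vectors are either fixed or rows of a random matrix. We tell the learner which fixed vector or row index each example comes from, so a feature access reveals at most one matrix entry. It suffices to bound the success probability averaged over the random matrix.

*Proof of Theorem 5.1.* Set

$$
H=64r,\quad k=\Big\lfloor\frac{B^2}{100H^3}\Big\rfloor,\quad n=\Big\lfloor\frac{kH}{32\delta}\Big\rfloor,\quad d'=d-2,\quad J=\Big\lfloor\frac{\min\{n,d'\}}{5H}\Big\rfloor .
$$

The hypotheses give $k\ge1$ and $n,d'\ge20kH$, so $J\ge4k$.

**The distribution.** There are two special coordinates, $0$ and $*$. Each of the other $d'$ coordinates $j$ has an independent uniform sign $\sigma_j$. Write $f_j=\sigma_je_j$.

The matrix has $n$ rows and contains $J$ chains, on disjoint sets of rows and non-special columns. The first $k$ chains are *live*. A chain with columns $j_1,\dots,j_H$ has rows

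$$
a_1=\tfrac12\big(e_0+f_{j_1}-\mathbf 1\{\text{live}\}\,e_*\big),\qquad
a_t=\tfrac12\big(e_0+f_{j_t}-f_{j_{t-1}}\big)\quad(2\le t\le H).
$$

All other rows equal $e_0/2$. The vector $a$ equals

- $e_0$, with probability $1/4$;
- $\frac12\big(e_*/(2H)-e_0\big)$, with probability $1/4$;
- a uniformly random row, with probability $1/2$.

All these vectors have norm at most one. The predictor

$$
w^*=2e_0+8H\Big(e_*+\sum_{j\text{ in a live chain}}f_j\Big)
$$

has margin at least one on each of them. Also $\|w^*\|^2=4+64H^2(1+kH)\le B^2$, so the distribution is realizable.

**Hiding the chains.** We place the chains using the labeled paths of Appendix B, drawn independently of the signs. Chain $i$ corresponds to the path from the $i$th node of layer 0.

If $d'\ge n$, identify the nodes in layers $0,\dots,H-1$ with fixed rows, and the labels with the $P=d'$ non-special columns. Along a path, the node in layer $t-1$ holds $a_t$, and the label of edge $t$ is $j_t$.

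If $d'<n$, put the rows $a_1$ of the chains in $J$ fixed positions. Identify the nodes in layers $0,\dots,H-1$ with fixed columns, and the labels with the other $P=n-J$ rows. Along a path, the node in layer $t-1$ is $j_t$. For $t<H$, the label of edge $t$ is the position of $a_{t+1}$. The label of edge $H$ holds a plain row $e_0/2$.

In both cases $P\ge4JH$ and $JHP=\Omega(nd)$. Given the signs, each matrix entry is either known in advance or determined by one probe. Apart from $\sigma_{j_1}$, the learner sees a sign in a chain only through a returned edge of its path. Each such edge accounts for at most two signs.

**Most live chains get a wrong sign.** Suppose $Q\le rJP/360$. By Lemma B.1, the expected number of returned edges on a given live chain is at most $2r=H/32$. With probability at least $7/8$ it is at most $H/4$, and then at least $H/2-1\ge4$ of the chain's signs are unseen.

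Condition on the labeled paths and on the learner's coins and observations. The output $w$ is then fixed, while the unseen signs are independent and uniform. Call a live chain *broken* if $\langle w,f_{j_t}\rangle\le0$ for some $t$. Each live chain is unbroken with probability at most $1/8+1/16=3/16$. By Markov's inequality, at least $k/2$ chains are broken with probability at least $5/8$.

**Wrong signs are expensive.** Suppose at least $k/2$ chains are broken and $R_{\rm hinge}(w)\le\delta$. The two fixed vectors each have loss at most $1/2$, so $w(0)\ge1/2$ and $w(*)\ge2Hw(0)$. For a chain broken at $t$,

$$
\sum_{s\le t}\langle w,a_s\rangle=\tfrac12\big(t\,w(0)+\langle w,f_{j_t}\rangle-w(*)\big)\le-\tfrac12Hw(0). \tag{4}
$$

Its rows therefore have total hinge loss at least $H/4$. Each row has probability $1/(2n)$, so

$$
R_{\rm hinge}(w)\ge\frac{kH}{16n}\ge2\delta,
$$

a contradiction. The learner thus succeeds with probability at most $3/8$. Hence a learner as in the theorem has $Q>rJP/360=\Omega(nd)=\Omega(B^2d/(r^2\delta))$.

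**Classification error.** If $\delta>1/(640H)$, the claim follows from Proposition 5.2. Otherwise use $n=\lfloor k/(32\delta)\rfloor$, which is still at least $20kH$. The condition $R_{\rm err}(w)\le\delta$ forces $w(0)>0$ and $w(*)>2Hw(0)$. By (4), every broken chain contains a misclassified row. So $k/2$ broken chains give $R_{\rm err}(w)\ge k/(4n)>\delta$. As before, $Q=\Omega(nd)$, which is now $\Omega(B^2d/(r^3\delta))$. □

*Proof of Proposition 5.2.* Let $k=\lfloor B^2/4\rfloor$ and $g=\lfloor1/(20\delta)\rfloor$. Take the uniform distribution on $k$ groups of $g$ rows, generated as follows. First make each row $e_j$, for an independent uniform $j\in[k]$. Then, in each group $i$, overwrite one uniformly random row by the *special* row $\sigma_ie_{j_i}$. The signs are independent and uniform, and the $j_i$ are distinct uniform elements of $\{k+1,\dots,d\}$. The predictor $\sum_{j\le k}e_j+\sum_i\sigma_ie_{j_i}$ has margin one and squared norm $2k\le B^2$.

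Put $h=10^{-4}\max\{d,gk\}$. We claim that the special entry of group $i$ is found within the first $h$ accesses to that group with probability at most $1/10$. Condition on the other groups and the learner's coins. Then $j_i$ is uniform among at least $d/2$ columns.

If $h=10^{-4}d$, note that the answers do not depend on $j_i$ until the entry is found. The probability is therefore at most $2h/d\le1/10$.

If $h=10^{-4}gk$, run the learner with group $i$ not overwritten, for up to $h$ accesses to that group. A row's nonzero entry is found within its first $k/100$ accesses with probability at most $1/100$. At most $100h/k=g/100$ rows receive more accesses than that. So the nonzero entries of at most $g/50$ rows are found, in expectation.

The true run can find the special entry within $h$ accesses only if the overwritten row is one of these rows, or the special entry's position is among those accessed in this run. This has probability at most $1/50+2h/(gd)<1/10$, which proves the claim.

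With $Q\le kh/10$ accesses, at most $k/10$ groups receive more than $h$ accesses. So at most $k/5$ special entries are found, in expectation. The sign of an entry that is not found remains uniform, and any classifier has expected error at least $1/2$ on its row.

The average error on the special rows thus has expectation at least $2/5$. It is at most $1/20$ with probability at most $(3/5)/(19/20)<2/3$. Otherwise the overall error exceeds $1/(20g)\ge\delta$. Hence $Q>kh/10=\Omega(B^2d+B^4/\delta)$. □
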